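\documentclass[11pt, a4paper, notitlepage]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cnd}{Condition}
\newtheorem{lemma}{Lemma}

\def\convd{\stackrel{\mathcal D}{\rightarrow}}
\def\ex{{\rm E\,}}
\def\var{\mathop{\rm Var}\nolimits}
\def\re{\mathop{\rm Re}\nolimits}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}
\title{A sharp threshold for the existence of Rayleigh limits in ordinary smooth
kernel deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For errors of normal type and observations with a finite second moment, the
supremum distance between the deconvolution kernel density estimator and its
expectation is known to have a distribution-free Rayleigh limit along every
vanishing bandwidth sequence. We show that, for the sinc kernel, this statement
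holds for some \emph{ordinary smooth} error density of order $\beta$ if and only
if $\beta>3$. We also find the exact threshold for any number of moments and for
a class of kernels that includes those with Fourier transform $(1-t^2)_+^\alpha$,
$\alpha=0,1,2,\ldots$ For these kernels and symmetric errors, the Rayleigh limit
forces a normalisation that grows faster than exponentially in the inverse
bandwidth.
\end{abstract}

\section{Introduction and results}

Suppose that we observe independent copies $X_1,\ldots,X_n$ of $X=Y+Z$, where
$Y$ has an unknown density $f$ and the measurement error $Z$ is independent of
$Y$ and has a known density $k$. We write $g=f*k$ for the density of $X$, and
$\phi_k(t)=\int e^{itu}k(u)du$, with the same notation for other functions. The
usual estimator of $f$, due to \citet{carrollhall} and \citet{stefanski}, is
\begin{equation}\label{fnh}
f_{nh}(x)=\frac1n\sum_{j=1}^n\frac1{2\pi}\int_{-\infty}^\infty
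e^{it(X_j-x)}\frac{\phi_w(ht)}{\phi_k(t)}\,dt,
\end{equation}
with a kernel $w$ and a bandwidth $h>0$. Uniform confidence bands depend on the
distribution of
\[
M_n=\sup_{0\le x\le1}|f_{nh}(x)-\ex[f_{nh}(x)]|.
\]

Since \citet{fan}, errors have been classified by the modulus of $\phi_k$. They
are called \emph{ordinary smooth} if it decays like a power and
\emph{supersmooth} if it decays exponentially. The known limit theorems for
$M_n$ follow this division. For $\phi_k(t)$ asymptotic to a multiple of
$t^{-\beta}$, \citet{bissantz} obtained a Gumbel limit of the type found by
\citet{bickel}, after weighting by $g^{-1/2}$ and subtracting a drift. For
\begin{equation}\label{super}
\phi_k(t)=C|t|^{\lambda_0}\exp(-|t|^\lambda/\mu)(1+o(|t|^{-1}))
\end{equation}
with $\lambda=2$, \citet{vanesgug} proved that
\begin{equation}\label{ray}
\frac{\sqrt n}{b(h)}\,M_n\convd V\qquad\text{as $n\to\infty$ and $h\to0$},
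\end{equation}
whenever $\ex[X^2]<\infty$. Here $V$ has the Rayleigh distribution,
$P(V>x)=e^{-x^2/2}$ for $x\ge0$, the function $b$ does not depend on $f$, and no
relation between $n$ and $h$ is required.

The reason for \eqref{ray} is that the random part of $f_{nh}$ is asymptotically
a single cosine wave. This was discovered by \citet{vanesuh2}, and a related
chi-squared limit for the integrated squared error is given in \citet{holzmann}.
For symmetric stable errors, \citet{vanesuh1} showed that the pointwise limit is
distribution-free if $\lambda>1$, but not if $1/3<\lambda\le1$. Later work on
the supremum gives risk bounds \citep{lounici} and bootstrap approximations
\citep{kato}, again separately for the two classes of errors. To our knowledge
\eqref{ray} has been established only for supersmooth errors, and no converse
for general error densities is available.

We ask how rough the errors can be if \eqref{ray} is to remain true. They can be
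ordinary smooth, and we determine exactly which orders of smoothness are
possible. We use the following conditions, in which $\br t=1+|t|$.

\begin{cnd}\label{condw}
The function $\phi_w$ vanishes outside $[-1,1]$ and equals
$(1-s^2)^\alpha\rho_0(s)$ on $[-1,1]$. Here $\alpha\ge0$ is an integer and
$\rho_0$ is even, strictly positive and infinitely differentiable, with
$\rho_0(0)=1$.
\end{cnd}

Such kernels form a subclass of those in \citet{vanesgug}: we have
$\phi_w(1-t)\sim At^\alpha$ as $t\downarrow0$, with $A=2^\alpha\rho_0(1)$.
Examples are the sinc kernel, for which $\alpha=0$ and $\rho_0=1$, and the
frequently used kernel with $\phi_w(s)=(1-s^2)^3$.

\begin{cnd}\label{condk}
The error density is ordinary smooth of order $\beta>0$. That is, for some
positive constants $c_1,c_2$ and all real $t$,
\[
c_1\br t^{-\beta}\le|\phi_k(t)|\le c_2\br t^{-\beta}.
\]
\end{cnd}

Fix the kernel and let $p>0$. We say that $k$ has the \emph{Rayleigh property of
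order $p$} if $\phi_k$ has no real zeros, $\ex[|Z|^p]<\infty$, and there is a
positive function $b$ such that \eqref{ray} holds for every density $f$ with
$\ex[|Y|^p]<\infty$. The theorem of \citet{vanesgug} asserts this property with
$p=2$. We speak of the \emph{weak} Rayleigh property if \eqref{ray} is only
required under a restriction $n\ge n_0(h)$, for some function $n_0$ that may
depend on $f$. Thus the weak property only concerns bandwidths that tend to zero
sufficiently slowly.

\begin{theorem}\label{thm:main}
Assume Condition \ref{condw} and let $p>0$ and $\beta>0$. Put
\[
\beta^*=\frac{p\,(3+4\alpha)}{2(p-1-2\alpha)}\quad\text{if }p>1+2\alpha,
\qquad \beta^*=\infty\quad\text{otherwise}.
\]
\begin{enumerate}
\item[(i)] There is an error density that satisfies Condition \ref{condk} and has
the Rayleigh property of order $p$ if and only if $\beta>\beta^*$.
\item[(ii)] If $\beta\le\beta^*-1/2$, then no error density that satisfies
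Condition \ref{condk} has even the weak Rayleigh property of order $p$.
\end{enumerate}
\end{theorem}

For the sinc kernel and two moments the threshold is $\beta^*=3$. The existence
part of (i) is contained in the next theorem, because the interval
\eqref{gamma} is nonempty exactly when $\beta>\beta^*$.

\begin{theorem}\label{thm:example}
Assume Condition \ref{condw}, let $p>1+2\alpha$ and $0<\epsilon<1$, and let
\begin{equation}\label{gamma}
\frac{1+2\alpha}{p-1-2\alpha}<\gamma<\frac{2\beta-1}{2p+1}.
\end{equation}
There are a symmetric density $k_0$, with $\phi_{k_0}>0$ and
$\phi_{k_0}(t)\sim C_0|t|^{-\beta}$ for some $C_0>0$, and a density $k$ with
\[
|\phi_k|=\phi_{k_0},\qquad (1-\epsilon)k_0\le k\le(1+\epsilon)k_0,
\]
such that $k$ has the Rayleigh property of order $p$. More precisely,
$\ex[|Z|^p]<\infty$, and if $\ex[|Y|^p]<\infty$, then as $n\to\infty$ and
$h\to0$,
\[
\sqrt n\,h^{\beta-\alpha-\gamma(1+\alpha)}M_n\convd
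\frac{A\,\alpha!}{\sqrt2\,\pi C_0}\,V .
\]
\end{theorem}

The example has a rapidly turning phase and uses more than $1+2\alpha$ moments.
Our last result explains these two features. It assumes nothing about the decay
of $\phi_k$.

\begin{theorem}\label{thm:super}
Assume Condition \ref{condw} and let $k$ have the weak Rayleigh property of
order $p$. Suppose that $p<1+2\alpha$, or that $\phi_k/|\phi_k|$ is uniformly
continuous. Then, as $h\to0$,
\[
h\log b(h)\to\infty\qquad\text{and}\qquad
h\log\min_{|t|\le1/h}|\phi_k(t)|\to-\infty .
\]
\end{theorem}

The phase is uniformly continuous for symmetric errors. It is also uniformly
continuous under \eqref{super}, where Theorem \ref{thm:super} therefore excludes
$\lambda\le1$. With two moments and $\alpha\ge1$, the theorem shows that no
error density at all gives \eqref{ray} with $b(h)=O(e^{C/h})$, whereas
$\alpha=0$ permits a polynomial $b$. It also shows that the density $k_0$ of
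Theorem \ref{thm:example} does not have the weak Rayleigh property. Hence the
validity of \eqref{ray} cannot be decided from $|\phi_k|$, or equivalently from
the distribution of the difference of two replicated measurements.

Theorem \ref{thm:example} yields Rayleigh confidence bands of polynomial width.
Take the sinc kernel, and let $f$ be continuous with $\ex[|Y|^p]<\infty$ and
$\int|t|^s|\phi_f(t)|dt<\infty$ for some $s>0$. The bias is then uniformly
$o(h^s)$. For $h=n^{-1/(2s+2\beta-2\gamma)}$ we have $b(h)/\sqrt n\asymp h^s$,
so the band $f_{nh}\pm zb(h)/\sqrt n$ covers $f$ on $[0,1]$ with probability
tending to $1-e^{-z^2/2}$. There is no conflict with the results for ordinary
smooth errors in \citet{bissantz}, \citet{lounici} or \citet{kato}. The limit
theorem in the first paper, the lower bound in the second and the
approximations in the third all restrict the phase or the derivative of
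$\phi_k$, and our example violates these restrictions.

The necessity of $\beta>\beta^*$ in Theorem \ref{thm:main}(i) uses the fact that
\eqref{ray} is asserted for all bandwidth sequences. By (ii), restricting the
bandwidth can lower the threshold by at most $1/2$. We do not decide whether the
weak property can occur for $\beta^*-1/2<\beta\le\beta^*$.

\section{Proof of Theorem \ref{thm:example}}

We first fix notation for both this section and the next. Put $T=1/h$,
$m=1/\phi_k$ and $m_T(t)=\phi_w(t/T)m(t)$. Then \eqref{fnh} becomes
\[
f_{nh}(x)=\frac1n\sum_{j=1}^nK_T(X_j-x),\qquad
K_T(u)=\frac1{2\pi}\int e^{itu}m_T(t)dt,
\]
where $K_T$ is real. By Condition \ref{condw} there is a smooth positive
function $\rho$ on $[-1/2,2]$, with $\rho(1)=A$, such that
\begin{equation}\label{rho}
\phi_w(t/T)=T^{-\alpha}(T-t)_+^\alpha\,\rho(t/T),\qquad -T/2\le t\le2T.
\end{equation}
Here $s_+^0$ is the indicator of $s\ge0$. The supremum norm on $[0,1]$ is denoted
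by $\|\cdot\|$. The letters $c$ and $C$ stand for positive constants that do not
depend on $n$ or $T$, and estimates involving $T$ are meant for large $T$.

We will multiply $\phi_{k_0}$ by a factor of modulus one whose phase has
derivative close to $t^\gamma$. Multipliers of this kind are classical in
harmonic analysis, see \citet{hirschman} and \citet{wainger}. The factor moves
the contribution of frequency $t$ to $K_T$ to a distance of about $t^\gamma$ from
the origin, where there are few observations. What dominates near the origin is
the boundary term from the cut-off at $T$, and this term is a cosine.

Fix a real smooth function $\Theta$ with $\Theta(s)=0$ for $s\le0$ and
$\Theta(s)=s^{1+\gamma}/(1+\gamma)$ for $s\ge1$. By an \emph{amplitude at scale}
$\ell\ge2$ we mean a smooth function $a$ supported in $[\ell/2,2\ell]$ with
$|a^{(j)}|\le C_j\ell^{-j}$ for all $j\ge0$. The following standard estimates
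are uniform in $\ell$, $u$ and $a$, given the constants $C_j$.

\begin{lemma}\label{lem:osc}
Let $a$ be an amplitude at scale $\ell$, and put $\Phi(s)=su-\Theta(s)$ and
$c_\gamma=2^{-\gamma-1}$.
\begin{enumerate}
\item[(i)] The integral of $e^{i\Phi}a$ over any interval is
$O(\ell^{(1-\gamma)/2})$.
\item[(ii)] If $|u|\notin[c_\gamma\ell^\gamma,\ell^\gamma/c_\gamma]$, then
$\int e^{i\Phi}a=O(\ell^{-N}\br u^{-N})$ for every $N$.
\item[(iii)] If $|u|<c_\gamma\ell^\gamma$, then
\[
\int_{-\infty}^\ell e^{i\Phi(s)}(\ell-s)^\alpha a(s)ds
=\frac{\alpha!\,a(\ell)e^{i\Phi(\ell)}}{(i(u-\ell^\gamma))^{1+\alpha}}
+O\big(\ell^{-\gamma(1+\alpha)-1-\gamma}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Van der Corput's lemma bounds the integral in (i) by
$C(\min|\Phi''|)^{-1/2}(\sup|a|+\int|a'|)$, see Section VIII.1 of
\citet{stein}. Since $|\Phi''|\asymp\ell^{\gamma-1}$ on $[\ell/2,2\ell]$, (i)
follows.

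In cases (ii) and (iii) we have $|\Phi'|\asymp\ell^\gamma+|u|$ and
$\Phi^{(j+1)}=O(\ell^{\gamma-j})$, $j\ge1$, on that interval. So the operator
$\mathcal La=-(a/(i\Phi'))'$ maps an amplitude to
$(\ell(\ell^\gamma+|u|))^{-1}$ times an amplitude. Integration by parts gives
$\int e^{i\Phi}a=\int e^{i\Phi}\mathcal L^{N+1}a$, which proves (ii). For (iii)
let $B(s)=(\ell-s)^\alpha a(s)$, which is $\ell^\alpha$ times an amplitude. Then
\[
\int_{-\infty}^\ell e^{i\Phi}B=\frac{e^{i\Phi(\ell)}}{i\Phi'(\ell)}
\sum_{j=0}^{\alpha+1}\mathcal L^jB(\ell)
+\int_{-\infty}^\ell e^{i\Phi}\mathcal L^{\alpha+2}B .
\]
The terms with $j<\alpha$ vanish and
$\mathcal L^\alpha B(\ell)=\alpha!\,a(\ell)(i\Phi'(\ell))^{-\alpha}$. The term
with $j=\alpha+1$ and the last integral have the order stated in (iii).
\end{proof}

By \eqref{gamma} we can choose $q>p+1$ such that
$\delta_0=\beta+(\gamma-1)/2-q\gamma$ is positive. Let $k_0$ be the scale mixture
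of normal densities with characteristic function
\[
\phi_{k_0}(t)=c\int_0^\infty e^{-st^2}s^{\beta/2-1}(1+s)^{-(\beta+q-1)/2}ds,
\]
where $c$ makes $\phi_{k_0}(0)=1$. The mixing density decays like
$s^{-(q+1)/2}$, so $k_0$ has a finite $p$th moment. Restricting the mixture to
$\br u^2\le s\le2\br u^2$ shows that $k_0(u)\ge c\br u^{-q}$. The substitution
$y=st^2$ gives $\phi_{k_0}(t)=|t|^{-\beta}H(t^{-2})$, with $H$ smooth and
positive on $[0,\infty)$. Thus $C_0=H(0)$, and for $t\ge1$ the $j$th derivatives
of $\phi_{k_0}$ and $1/\phi_{k_0}$ are $O(t^{-\beta-j})$ and $O(t^{\beta-j})$,
respectively.

For $R\ge1$ define
\begin{equation}\label{phik}
\phi_k(t)=\phi_{k_0}(t)\exp\big(i\,{\rm sign}(t)\,\Theta(|t|-R)\big).
\end{equation}
This function is integrable, because $\beta>\beta^*>1$. Let $k$ be its inverse
Fourier transform, which is real.

\begin{lemma}\label{lem:density}
If $R$ is large, then $|k-k_0|\le\epsilon k_0$. In particular $k$ is a
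probability density with a finite $p$th moment and characteristic function
\eqref{phik}.
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $R$. We have
\[
k(u)-k_0(u)=\frac{R^{-\delta_0}}{\pi}\re\Big[e^{iRu}\int_0^\infty
e^{isu}(e^{-i\Theta(s)}-1)a_R(s)ds\Big],
\]
where $a_R(s)=R^{\delta_0}\phi_{k_0}(R+s)$. As $p\gamma>1$, we have
$\beta-\delta_0=(q-1/2)\gamma+1/2>1$, and
$|a_R^{(j)}(s)|\le C_j\br s^{\delta_0-\beta-j}$ for $s\ge0$.

Take a smooth $\chi$ supported in $[1/2,2]$ with
$\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$, and split the integral by means of
the functions $\chi(s/\ell)$, $\ell=2,4,8,\ldots$ What is left over is the
Fourier transform of a smooth function supported in $[0,2]$ with bounded
derivatives, so it is $O(\br u^{-q})$. Each $\chi(s/\ell)a_R(s)$ is
$\ell^{\delta_0-\beta}$ times an amplitude. Its integral against $e^{isu}$ is
$O(\ell^{1+\delta_0-\beta}\br u^{-q})$, which is summable over $\ell$. To its
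integral against $e^{i\Phi}$ we apply Lemma \ref{lem:osc}(ii), except for a
bounded number of scales with $\ell^\gamma\asymp|u|$. By Lemma \ref{lem:osc}(i)
these contribute
\[
O(\ell^{\delta_0-\beta+(1-\gamma)/2})=O(\ell^{-q\gamma})=O(\br u^{-q}).
\]
Hence $|k(u)-k_0(u)|\le CR^{-\delta_0}\br u^{-q}\le\epsilon k_0(u)$ for large
$R$. So $k$ is positive and integrable, and $\int k=\phi_k(0)=1$.
\end{proof}

Fix such an $R$, and put $S=T-R$ and
\[
b_T=\frac{A\,\alpha!}{\sqrt2\,\pi\,T^\alpha\phi_{k_0}(T)S^{\gamma(1+\alpha)}}
\sim\frac{A\,\alpha!}{\sqrt2\,\pi C_0}\,T^{\beta-\alpha-\gamma(1+\alpha)}.
\]

\begin{lemma}\label{lem:cos}
There are $\delta>0$ and real numbers $\xi_T$ such that the function
$r_T(u)=K_T(u)/b_T-\sqrt2\cos(Tu-\xi_T)$ satisfies
\[
|r_T(u)|\le CT^{-\delta}\br u^{p/2},\qquad |r_T'(u)|\le CT^{\beta+2},
\qquad u\in\mathbb R.
\]
\end{lemma}

\begin{proof}
Let $\tau=\beta+(1-\gamma)/2$ and
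$\delta_1=(\gamma(p-1-2\alpha)-1-2\alpha)/2$. By \eqref{gamma} we have
$\tau>\gamma p$ and $\delta_1>0$, and
\begin{equation}\label{tau}
1\le T^{\tau-\gamma p/2}\asymp b_TT^{-\delta_1}.
\end{equation}
The bound on $r_T'$ follows from \eqref{tau} and
$|K_T'|\le\int|tm_T(t)|dt$. Next write
\[
K_T(u)=\frac1\pi\re\Big[e^{iRu}\int_{-R}^Se^{i\Phi(s)}
\frac{\phi_w((R+s)/T)}{\phi_{k_0}(R+s)}\,ds\Big].
\]
We split the integral by means of $\chi(s/\ell)$, now with the scales
$\ell=S,S/2,S/4,\ldots$ that are at least $2$. The leftover part is supported in
$[-R,4]$ and is $O(1)$. In each of the other parts $e^{i\Phi}$ is multiplied by
$\ell^\beta$ times an amplitude, which for $\ell=S$ is cut off at $s=S$. By
Lemma \ref{lem:osc}(i) the part at scale $\ell$ is $O(\ell^\tau)$.

If $|u|\ge c_\gamma S^\gamma$, it follows that
$|K_T(u)|\le CT^\tau\le CT^{\tau-\gamma p/2}\br u^{p/2}$. Moreover, the cosine
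is bounded by $1\le CT^{-\gamma/2}\br u^{p/2}$, since $p>1$.

Now let $|u|<c_\gamma S^\gamma$. By Lemma \ref{lem:osc}(ii) the scales
$\ell\le S/2$ contribute $O(1)$ in total, apart from a bounded number with
$\ell^\gamma\asymp|u|$. For those,
$\ell^\tau\le CT^{\tau-\gamma p/2}\br u^{p/2}$. For $\ell=S$ we use \eqref{rho}
and Lemma \ref{lem:osc}(iii), with
\[
a(s)=\chi(s/S)\,\rho((R+s)/T)\,\phi_{k_0}(T)/\phi_{k_0}(R+s),\qquad a(S)=A.
\]
The contribution of this scale to $K_T(u)$ is
\[
\frac1\pi\re\frac{A\,\alpha!\,e^{i(Tu-\Theta(S))}}
{T^\alpha\phi_{k_0}(T)(i(u-S^\gamma))^{1+\alpha}}+O(b_TT^{-1-\gamma}),
\]
which equals $b_T(\sqrt2\cos(Tu-\xi_T)+O(\br uT^{-\gamma}))$ with
$\xi_T=\Theta(S)-(1+\alpha)\pi/2$. In the present range
$\br uT^{-\gamma}\le CT^{-\gamma/2}\br u^{p/2}$. In view of \eqref{tau}, the
lemma holds with $\delta=\min(\delta_1,\gamma/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
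By Lemma \ref{lem:cos},
\[
\frac{\sqrt n}{b_T}\big(f_{nh}(x)-\ex[f_{nh}(x)]\big)
=\sqrt2\re\big[e^{-i(Tx+\xi_T)}U_n\big]+R_n(x),
\]
where $U_n=n^{-1/2}\sum_j(e^{iTX_j}-\phi_g(T))$ and
$R_n(x)=n^{-1/2}\sum_j(r_T(X_j-x)-\ex[r_T(X_j-x)])$. The first term is the
cosine process treated in Lemmas 1 and 2 of \citet{vanesgug}. For $T\ge2\pi$ its
norm is $\sqrt2|U_n|$. By the Riemann--Lebesgue lemma the covariance matrix of
$(\cos TX,\sin TX)$ tends to one half of the identity, so Lindeberg's theorem
gives $\sqrt2|U_n|\convd V$.

It remains to bound $R_n$. By symmetrisation, $\ex\|R_n\|\le2\ex\|W\|$, where
$W(x)=n^{-1/2}\sum_j\varepsilon_jr_T(X_j-x)$ with independent random signs
$\varepsilon_j$. Put $\sigma_n^2=n^{-1}\sum_j\br{X_j}^p\ge1$ and let
$\kappa\ge2$. Conditionally on the sample, Khintchine's inequality and Lemma
\ref{lem:cos} bound the $L^\kappa$ norms of $W(x)$ and $W'(x)$ by
$C_\kappa T^{-\delta}\sigma_n$ and $C_\kappa T^{\beta+2}\sigma_n$. Since
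\[
\|W\|^\kappa\le\int_0^1|W|^\kappa+\kappa\int_0^1|W|^{\kappa-1}|W'|,
\]
H\"older's inequality, applied conditionally, yields
\[
\ex\|W\|\le C_\kappa T^{(\beta+2-(\kappa-1)\delta)/\kappa}\,\ex[\sigma_n].
\]
Here $\ex[\sigma_n]\le(\ex[\br X^p])^{1/2}<\infty$. For large $\kappa$ the bound
tends to zero, uniformly in $n$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:super}}

Throughout this section Condition \ref{condw} holds and $k$ is an arbitrary
density with the weak Rayleigh property of order $p$. We write $b_T=b(1/T)$. The
argument has three steps. The fact that $b$ does not depend on $f$ bounds the
growth of $K_T$. The behaviour of the Rayleigh distribution near zero shows that
only one band of frequencies matters locally. Finally, continuity in $T$ forces
this band to lie at the cut-off.

For fixed $T$ the function $K_T$ is bounded and Lipschitz. Therefore
$\sqrt n(f_{nh}-\ex[f_{nh}])$ converges weakly in $C[0,1]$ to a centred Gaussian
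process $G_T$, with the same covariance as $x\mapsto K_T(X-x)$. Letting $n$ grow
sufficiently fast with $T$, we obtain
\begin{equation}\label{gauss}
\|G_T\|/b_T\convd V\qquad\text{as }T\to\infty
\end{equation}
for every $f$ with a finite $p$th moment. It follows that
\begin{equation}\label{var}
\sup_{0\le x\le1}\var[K_T(X-x)]\asymp b_T^2,
\end{equation}
with constants that may depend on $f$. Indeed, the upper bound follows from
tightness in \eqref{gauss}. The lower bound holds because $V$ is not degenerate
and $\var\|G_T\|\le\sup_x\var[G_T(x)]$, see Theorem 5.8 of \citet{boucheron}.

We use the reference density $f_0(y)=c\br y^{-p-2}$, whose characteristic
function is integrable. The density $g_0=f_0*k$ is bounded, has a finite $p$th
moment, and satisfies
\begin{equation}\label{g0}
g_0(u)\ge c\br u^{-p-2},\qquad g_0(u+x)\le2^{p+2}g_0(u)\quad\text{for }|x|\le1.
\end{equation}
For a Schwartz function $\psi$ let $\hat\psi(u)=\int e^{-itu}\psi(t)dt$. Then
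\begin{equation}\label{dual}
\int e^{ity}\psi(t)m_T(t)dt=\int K_T(u+y)\hat\psi(u)du,\qquad
\int\hat\psi(u)du=2\pi\psi(0).
\end{equation}

\begin{lemma}\label{lem:env}
For all real $u$,
\begin{equation}\label{env2}
\int_u^{u+1}K_T(y)^2dy\le Cb_T^2\br u^p .
\end{equation}
If $k$ has the Rayleigh property of order $p$, and not only the weak one, then
also
\begin{equation}\label{envinf}
|K_T(u)|\le Cb_T\br u^{p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Given points $u_1,u_2,\ldots$, put $v_l=2^{-l}\br{u_l}^{-p}$ and let $f$ be the
density proportional to $f_0+\sum_lv_lf_0(\cdot-u_l)$. It has a finite $p$th
moment, and
\begin{equation}\label{mix}
g\ge g_0/2,\qquad g\ge cv_l\quad\text{on }[u_l,u_l+1].
\end{equation}

The numbers $\bar K_T=\int K_Tg_0=(2\pi)^{-1}\int\phi_w(t/T)\phi_{f_0}(t)dt$ are
bounded. We first prove \eqref{env2} with $K_T-\bar K_T$ in place of $K_T$. If
this fails, there are $T_l\to\infty$ and $u_l$ for which the left-hand side
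exceeds $4^lb_{T_l}^2\br{u_l}^p$. With $f$ as above, \eqref{mix} gives
$\int(K_{T_l}-\bar K_{T_l})^2g\ge c2^lb_{T_l}^2$. On the other hand, by Jensen's
inequality and \eqref{mix},
\[
(\bar K_T-\ex[K_T(X)])^2\le\int(K_T-\ex[K_T(X)])^2g_0\le2\var[K_T(X)].
\]
So $\int(K_T-\bar K_T)^2g\le3\var[K_T(X)]$, which contradicts \eqref{var}.

Now take a smooth $\psi$ with compact support in $(0,\infty)$ and
$\int\psi m\ne0$. By \eqref{dual},
$\int\psi m_T=\int(K_T-\bar K_T)\hat\psi=O(b_T)$, and the left-hand side tends to
$\int\psi m$. Hence $b_T\ge c$, so $\bar K_T=O(b_T)$ and \eqref{env2} follows.

Suppose that \eqref{envinf} fails. Choose $T_l\to\infty$ and $u_l$ with
$|K_{T_l}(u_l)|\ge4^lb_{T_l}\br{u_l}^{p/2}$, and let $f$ be as above. Take
$T=T_l$ and $n=\lceil1/v_l\rceil$, so that $n\to\infty$. With an independent
second sample $X_1',\ldots,X_n'$ define
\[
\Delta_j(x)=K_T(X_j-x)-K_T(X_j'-x).
\]
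If $X_j\in[u_l,u_l+1]$, consider the point $x=X_j-u_l$. By \eqref{env2}, the set
of $y\in[0,1]$ with $|K_T(y-x)|\le Cb_T$ has measure at least $1/2$, and so it
contains $X_j'$ with conditional probability at least $c$. Thus
$P(\|\Delta_j\|>2^l\sqrt n\,b_T)\ge cv_l$ for large $l$. L\'evy's inequality for
independent symmetric vectors states that
$P(\max_j\|\Delta_j\|>s)\le2P(\|\sum_j\Delta_j\|>s)$, see Proposition 2.3 of
\citet{ledoux}. Therefore $\|\sum_j\Delta_j\|>2^l\sqrt n\,b_T$ with probability
bounded away from zero. But $\|\sum_j\Delta_j\|\le n(M_n+M_n')$, where $M_n'$ is
computed from the second sample. This contradicts \eqref{ray}.
\end{proof}

Fix an integer $r>p/2+2$. If $\psi$ is smooth and supported in an interval of
length at most $10$, then $|\hat\psi(u)|\le C\|\psi\|_{C^j}\br u^{-j}$ for
$j\le r$. By \eqref{dual} and \eqref{env2}, such a function satisfies
\begin{equation}\label{test}
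\Big|\int e^{ity}\psi(t)m_T(t)dt\Big|\le Cb_T\|\psi\|_{C^{r-1}}\br y^{p/2}.
\end{equation}
Let $\mathcal B$ be the set of smooth complex functions supported in $[-1,1]$
with $\|\psi\|_{C^r}\le1$. We measure the size of $m_T$ near the frequency
$\omega$ by
\[
N_T(\omega)=\sup_{\psi\in\mathcal B}\Big|\int\psi(t-\omega)m_T(t)dt\Big|,
\qquad N_T^*=\max_\omega N_T(\omega).
\]
The function $N_T$ is even and vanishes for $|\omega|\ge T+1$. Both
$N_T(\omega)$ and $N_T^*$ are continuous in their arguments, because
$(T,\omega)\mapsto m_T(\cdot+\omega)$ is continuous in $L^1$. A smooth partition
of unity gives, for every Schwartz function $\psi$,
\begin{equation}\label{part}
\Big|\int\psi(t-\omega)m_T(t)dt\Big|\le
C\sum_{j\in\mathbb Z}\|\psi\|_{C^r[j-1,j+1]}\,N_T(\omega+j).
\end{equation}

\begin{lemma}\label{lem:band}
As $T\to\infty$,
\begin{enumerate}
\item[(i)] $N_T^*\asymp b_T$;
\item[(ii)] $\min(N_T(\omega_1),N_T(\omega_2))=o(b_T)$, uniformly over
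$\omega_1\ge2$ and $\omega_2\ge\omega_1+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $f=f_0$. For $a\in L^2[0,1]$ put $\mathcal Ka(u)=\int_0^1K_T(u-x)a(x)dx$.
The covariance operator of $G_T$ has the quadratic form $\var[\mathcal Ka(X)]$.
Let $e_1\ge e_2\ge\ldots$ be its eigenvalues. We claim that
\begin{equation}\label{eig}
e_1\ge cb_T^2,\qquad e_3=o(b_T^2).
\end{equation}
We have $\|G_T\|^2\ge\int_0^1G_T^2$, and this integral is distributed as
$\sum_je_j\zeta_j^2$ with independent standard normal $\zeta_j$. By \eqref{g0}
the variances $\var[K_T(X-x)]=\min_z\int(K_T(u)-z)^2g_0(u+x)du$, $0\le x\le1$,
are comparable with one another. So \eqref{var} gives $\sum_je_j\asymp b_T^2$.
If $e_1=o(b_T^2)$ along a sequence, then $\sum_je_j\zeta_j^2$ has variance
$o(b_T^4)$, and $\|G_T\|\ge cb_T$ with probability tending to one. This
contradicts \eqref{gauss}. Furthermore, for every $\eta>0$,
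\[
P(\|G_T\|\le\eta b_T)\le P(e_3\zeta_1^2\le\eta^2b_T^2)^3
\le(\eta b_T/\sqrt{e_3})^3 .
\]
The left-hand side tends to $1-e^{-\eta^2/2}$, which is of order $\eta^2$ for
small $\eta$. Hence $e_3/b_T^2$ cannot stay away from zero along a sequence, and
\eqref{eig} is proved.

The upper bound in (i) follows from \eqref{test}. For the lower bound let $B>0$,
and let $\chi_B$ be smooth, compactly supported and equal to one on
$[-B-1,B+1]$. By \eqref{dual} and \eqref{part} with $\hat\psi=\chi_B$, the
Fourier transform of $K_T\chi_B$ is bounded by $C_BN_T^*$. Let $\|a\|_2=1$. On
$[-B,B]$ the function $\mathcal Ka$ coincides with $(K_T\chi_B)*a$, to which we
apply Plancherel's theorem. Elsewhere we use
$|\mathcal Ka(u)|^2\le Cb_T^2\br u^p$, which follows from \eqref{env2}. This
gives
\[
e_1\le C_B'(N_T^*)^2+Cb_T^2\int_{|u|>B}\br u^pg_0(u)du,
\]
with $C$ independent of $B$. For large fixed $B$, (i) follows from \eqref{eig}.

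Suppose that (ii) fails along a sequence $T\to\infty$, whose index we suppress,
and put $\omega_0=-\omega_1$. Then there are $\psi_0,\psi_1,\psi_2\in\mathcal B$,
depending on $T$, such that the functions
\[
P_l(x)=\frac1{b_T}\int e^{-isx}\psi_l(s)m_T(\omega_l+s)ds
\]
satisfy $|P_l(0)|\ge c$. Put $F_l(x)=e^{-i\omega_lx}P_l(x)$. Since
$\psi_l(\cdot-\omega_l)$ vanishes at the origin, \eqref{dual} gives
\[
b_T\int_0^1aF_l=\int\big(\mathcal Ka(u)-\ex[\mathcal Ka(X)]\big)
e^{-i\omega_lu}\hat\psi_l(u)du .
\]
By \eqref{g0} and the choice of $r$ we have $\int|\hat\psi_l|^2/g_0\le C$. Hence
$b_T^2|\int_0^1aF_l|^2\le C\var[\mathcal Ka(X)]$. Taking $a$ orthogonal to the
first two eigenfunctions, which are real, we see from \eqref{eig} that all three
$F_l$ are within $o(1)$ of a two-dimensional subspace of complex $L^2[0,1]$. So
there are unit vectors $(z_0,z_1,z_2)\in\mathbb C^3$ with
\begin{equation}\label{dep}
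z_0F_0+z_1F_1+z_2F_2\to0\qquad\text{in }L^2[0,1].
\end{equation}

By \eqref{test} with $y=0$, the entire functions $P_l$ satisfy
$|P_l(x)|\le C\br x^re^{|{\rm Im}\,x|}$ for complex $x$. Along a subsequence they
converge locally uniformly to entire functions $P_l^\circ$, which obey the same
bound and do not vanish at zero. By the Paley--Wiener--Schwartz theorem, each
$P_l^\circ$ is the Fourier transform of a distribution supported in $[-1,1]$. We
may also assume that $z_l\to z_l^\circ$. Choose $j$ with $z_j^\circ\ne0$, and a
further subsequence along which $\omega_l-\omega_j\to\theta_l\in[-\infty,\infty]$.

Multiply \eqref{dep} by $e^{i\omega_jx}$ and pass to the weak limit in
$L^2[0,1]$. The terms with infinite $\theta_l$ disappear by the
Riemann--Lebesgue lemma, and so
\[
\sum_{l:\,|\theta_l|<\infty}z_l^\circ e^{-i\theta_lx}P_l^\circ(x)=0
\]
on $[0,1]$, hence everywhere by analyticity. The summands are Fourier transforms
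of distributions supported in the intervals $[\theta_l-1,\theta_l+1]$, which are
disjoint because the $\omega_l$ are at least $3$ apart. Each summand must
therefore vanish. This is false for $l=j$.
\end{proof}

\begin{lemma}\label{lem:edge}
We have $b_T\to\infty$ and
\begin{equation}\label{interior}
\max_{|\omega|\le T-5}N_T(\omega)=o(b_T).
\end{equation}
Moreover, there are bounded functions $\eta_1,\ldots,\eta_J$ supported in
$[0,6]$, with $|\hat\eta_j(u)|\le C\br u^{-1-\alpha}$, such that for all large
$T$
\begin{equation}\label{edge}
T^\alpha b_T\le C\max_{j\le J}|(m*\eta_j)(T)|.
\end{equation}
\end{lemma}

\begin{proof}
Define $N_\infty$ like $N_T$, with $m$ in place of $m_T$. It is positive and
continuous. If $0\le\omega\le T-2$, then by \eqref{rho} the function
$\phi_w(t/T)/(1-\omega/T)^\alpha$ and its reciprocal are bounded in
$C^r[\omega-1,\omega+1]$, uniformly in $\omega$ and $T$. Hence
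\begin{equation}\label{compare}
N_T(\omega)\asymp(1-\omega/T)^\alpha N_\infty(\omega),\qquad0\le\omega\le T-2.
\end{equation}
Lemma \ref{lem:band}(ii) with $\omega_1=2$ and $\omega_2=5$ now shows that
$b_T\to\infty$.

Suppose that \eqref{interior} fails, so that
$N_{T_l}(\omega_l)\ge cN_{T_l}^*$ with $T_l\to\infty$ and
$0\le\omega_l\le T_l-5$. Then $\omega_l\to\infty$ by \eqref{compare}. For
$T\ge T_l$ and $|\omega-\omega_l|\le3$, relation \eqref{compare} also gives
\[
\frac{N_T(\omega)}{N_T(\omega_l)}\asymp
\frac{N_\infty(\omega)}{N_\infty(\omega_l)}\asymp
\frac{N_{T_l}(\omega)}{N_{T_l}(\omega_l)}\le\frac1c .
\]
Let $D\ge1/c$ be a bound for the first ratio that is independent of $l$, $T$ and
$\omega$. For fixed $l$, the continuous function $N_T^*/N_T(\omega_l)$ of $T$ is
at most $D$ at $T_l$ and tends to infinity. It therefore equals $2D$ at some
$T_l'>T_l$. For large $l$ the maximum $N_{T_l'}^*$ must then be attained at a
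point $\omega_l'\ge2$ with $|\omega_l'-\omega_l|>3$. Both $N_{T_l'}(\omega_l)$
and $N_{T_l'}(\omega_l')$ are of order $b_{T_l'}$, which contradicts Lemma
\ref{lem:band}(ii). This proves \eqref{interior}.

Consequently $N_T^*$ is attained in $[T-5,T+1]$. Let $\mathcal F$ be the set of
smooth functions supported in $[-2,6]$ with $C^r$ norm at most one. For every
large $T$ there is thus a $\varphi\in\mathcal F$ with
$|\int\varphi(T-t)m_T(t)dt|\ge cb_T$. By the Arzel\`a--Ascoli theorem
$\mathcal F$ is totally bounded in $C^{r-1}$. So by \eqref{test}, at the cost of
halving $c$, we may choose $\varphi$ from a fixed finite set
$\varphi_1,\ldots,\varphi_J$. Again by \eqref{test}, replacing $\varphi_j(T-t)$
by $A\varphi_j(T-t)/\rho(t/T)$ changes the integral by $O(b_T/T)$. In view of
\eqref{rho}, this gives \eqref{edge} with $\eta_j(s)=s_+^\alpha\varphi_j(s)$.
The bound on $\hat\eta_j$ follows from $\alpha+1$ integrations by parts.
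\end{proof}

We will use \eqref{edge} in an integrated form. Let $I=[t_0,t_1]$ with $t_0$
large, let $\chi$ be smooth, compactly supported and equal to one on
$[t_0-6,t_1]$, and put
\begin{equation}\label{Q}
Q(u)=\frac1{2\pi}\int e^{itu}\chi(t)m(t)dt .
\end{equation}
On $I$ we have $m*\eta_j=(\chi m)*\eta_j$. Hence \eqref{edge} and Plancherel's
theorem give
\begin{equation}\label{key}
(t_1-t_0)\,t_0^{2\alpha}\inf_{t\in I}b_t^2\le
C\int|Q(u)|^2\br u^{-2-2\alpha}du,
\end{equation}
with $C$ independent of $I$ and $\chi$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Existence for $\beta>\beta^*$ follows from Theorem \ref{thm:example}.
Conversely, let $k$ satisfy Condition \ref{condk}. Put $\sigma=0$ if $k$ has the
Rayleigh property of order $p$, and $\sigma=1/2$ if it only has the weak one. We
must show that $\beta+\sigma>\beta^*$.

By Lemma \ref{lem:edge} we have $1\le b_T\le CT^\beta$. So the numbers
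$B_j=\inf\{b_t:2^j\le t\le2^{j+1}\}$ satisfy $B_{j+2}\le4^{\beta+1}B_j$ for
infinitely many $j$. For each such $j$ choose $T\in[2^{j+2},2^{j+3}]$ with
$b_T\le2B_{j+2}$, and let $I=[2^j,2^{j+1}]$. Then $I\subset[T/8,T/2]$ and
$b_T\le C\inf_Ib_t$. From now on $T$ runs through this sequence.

Let $0\le\chi_0\le1$ be smooth, with compact support in $(0,1)$, and equal to
one on $[1/16,1/2]$. Define $Q$ by \eqref{Q} with $\chi(t)=\chi_0(t/T)$. By
Condition \ref{condk}, $\int|Q|^2\le CT^{2\beta+1}$. With $\psi=\chi_0/\phi_w$,
identity \eqref{dual} gives
$Q(u)=(2\pi)^{-1}\int K_T(u+y)T\hat\psi(Ty)dy$. It follows that
\begin{equation}\label{Qbounds}
\int_u^{u+1}|Q|^2\le Cb_T^2\br u^p,\qquad
|Q(u)|\le CT^\sigma b_T\br u^{p/2}.
\end{equation}
The first bound comes from \eqref{env2} and Minkowski's inequality. For
$\sigma=0$ the second comes from \eqref{envinf}. For $\sigma=1/2$ it comes from
\eqref{env2} and the Cauchy--Schwarz inequality, which gives
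$|Q(u)|^2\le CT\int K_T(u+y)^2\br y^{-p-2}dy$.

Let $d=p-1-2\alpha$ and take any $\gamma>0$ with $\gamma d\le1+2\alpha$. For
$\epsilon>0$ put
\[
L=\epsilon T^\gamma,\qquad
\vartheta=T^{-1-2\alpha}\int_0^L\br u^{d-1}du .
\]
Then $\limsup_T\vartheta$ is at most $\epsilon^d/d$ if $d>0$, and is zero if
$d\le0$. The constants below do not depend on $\epsilon$. Splitting the integral
in \eqref{key} at $|u|=L$, we get
\[
T^{1+2\alpha}b_T^2\le C\vartheta T^{1+2\alpha}b_T^2+CT^{2\beta+1}L^{-2-2\alpha}.
\]
For small $\epsilon$ the first term on the right can be absorbed, so that
\begin{equation}\label{upper}
b_T\le CT^{\beta-\alpha}L^{-1-\alpha}.
\end{equation}

To bound $b_T$ from below we use $\phi_km=1$. Let
$\tilde k(u)=(2\pi)^{-1}\int e^{-itu}\chi_0(t/T)\phi_k(t)dt$. By Parseval's
identity,
\begin{equation}\label{pars}
\int\tilde k(u)Q(u)du=\frac T{2\pi}\int\chi_0^2 .
\end{equation}
Condition \ref{condk} gives $\int|\tilde k|^2\le CT^{1-2\beta}$. By
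\eqref{Qbounds} and \eqref{upper},
\[
\int_{-L}^L|Q|^2\le Cb_T^2L^{p+1}\le CT^{2\beta-2\alpha}L^d
\le C\vartheta T^{2\beta+1}.
\]
So the interval $[-L,L]$ contributes at most $C\sqrt\vartheta\,T$ to
\eqref{pars}. Fix $\epsilon$ so small that this is less than half of the total.
Then, by \eqref{Qbounds},
\begin{equation}\label{lower}
T\le C\int_{|u|>L}|\tilde kQ|\le
CT^\sigma b_TL^{-p/2}\int_{|u|>L}|u|^p|\tilde k(u)|du .
\end{equation}
Now $\tilde k$ is the convolution of $k$ with $T\hat\chi_0(T\cdot)/(2\pi)$.
Hence $|\tilde k|$ is at most a constant times the density of $Z+U/T$, where $U$
is independent of $Z$ and has a density proportional to $|\hat\chi_0|$. Since
$\ex[(|Z|+|U|)^p]<\infty$, the last integral in \eqref{lower} tends to zero.
Combining \eqref{upper} and \eqref{lower}, we find
$T=o(T^{\sigma+\beta-\alpha-\gamma(1+\alpha+p/2)})$, and therefore
\[
\beta+\sigma>1+\alpha+\gamma(1+\alpha+p/2).
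\]
If $d\le0$, then $\gamma$ can be arbitrarily large, which is a contradiction. If
$d>0$, we take $\gamma=(1+2\alpha)/d$, and the right-hand side equals $\beta^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
Let $\psi$ be a fixed smooth function supported in $[6,15]$. On $[T-15,T-6]$ the
function $T^{-\alpha}m(t)$ is $m_T(t)$ times $((T-t)^\alpha\rho(t/T))^{-1}$, and
this factor is bounded in $C^r$. Thus
\begin{equation}\label{local}
\frac1{T^\alpha b_T}\int e^{itu}\psi(T-t)m(t)dt
\end{equation}
is bounded in modulus by $C\br u^{p/2}$, by \eqref{test}. For every fixed $u$ it
tends to zero, by \eqref{part} and \eqref{interior}. We deduce that
\begin{equation}\label{step}
\inf_{T-8\le t\le T-7}b_t=o(b_T).
\end{equation}

Take $\psi\ge0$ equal to one on $[7,14]$. If $p<1+2\alpha$, apply \eqref{key}
with $I=[T-8,T-7]$ and $\chi(t)=\psi(T-t)$. Since $\br u^{p-2-2\alpha}$ is
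integrable, the right-hand side is $o(T^{2\alpha}b_T^2)$ by dominated
convergence, and \eqref{step} follows.

If instead $\phi_k/|\phi_k|$ is uniformly continuous, write $\psi$ as a finite
sum of nonnegative smooth functions $\psi_l$. Choose their supports so short
that $m/|m|$ varies by at most $1/2$ on any interval of that length. Then, by
\eqref{local} with $u=0$,
\[
\int_{T-14}^{T-7}|m(t)|dt\le2\sum_l\Big|\int\psi_l(T-t)m(t)dt\Big|
=o(T^\alpha b_T).
\]
Now \eqref{step} follows from \eqref{edge}, applied at $T-7$.

Finally let $D>1$. By \eqref{step} there is a $T_D$ such that for every
$T\ge T_D$ some $t\in[T-8,T-7]$ satisfies $b_T\ge Db_t\ge D$. Iterating, we get
$b_T\ge D^{(T-T_D)/8}$. As $D$ is arbitrary, $T^{-1}\log b_T\to\infty$. The
second assertion follows because \eqref{edge} implies
$b_T\le C\max_{|t|\le T}|m(t)|$.
\end{proof}

\end{document}
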